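# Exact Nonconvex Separation Theorems via Quasi Relative Interior and Applications in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** [**Purposes**] For a convex set satisfying Assumption B via quasi relative interior, the separation theorem of Zhao, Zhu and Wang gives an inclusion which may be strict. The aim is to replace it by an identity. [**Methods**] The Gerstewitz functional is approximated by its Lipschitz envelopes, and Assumption B is put into a tangential form which does not require convexity. [**Findings**] In a separated locally convex space, let $S$ be a closed set satisfying this tangential assumption, which includes a lower boundedness condition. Then $-\mathrm{qri}S$ is exactly the set on which all the envelopes are negative. For a closed convex set satisfying Assumption B via quasi relative interior in a Banach space, the original inclusion is an equality if and only if the relative interior is nonempty. Otherwise, the least number of lower semicontinuous functions whose sets of negativity have union $-\mathrm{qri}S$ is the dominating number $\mathfrak d$. [**Conclusions**] For closed sets satisfying the tangential assumption, weak efficiency via quasi relative interior has a necessary and sufficient scalar characterization, even if the relative algebraic interior is empty.

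**Keywords:** nonconvex separation theorems; quasi relative interior; Gerstewitz functional; nonlinear scalarization; vector optimization

A scalar method describes weak efficiency completely when the sign of the scalarizing function recognizes the interior of the domination set. For solid sets this is achieved by the Gerstewitz functional [1-2]. Flores-Bazán and Hernández [3] isolated a convenient hypothesis for this purpose, called Assumption B.

The theory has since been extended to weaker interiors. Gutiérrez et al. [4] and Weidner [5] determined the sublevel sets of the Gerstewitz functional in arbitrary linear spaces, and Günther et al. [6] studied cones with nonempty relative algebraic interior. Continuous separating functions of other types are constructed in [7-8]. However, the positive cones of $l^p$ and $L^p[0,1]$, $1\le p<\infty$, have empty relative algebraic interior, and the usual substitute is the quasi relative interior of Borwein and Lewis [9]. Linear scalarization via quasi interiors, under generalized convexity, is studied in [10-11].

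The closest work is that of Zhao, Zhu and Wang [12]. Their separation theorems are identities for the relative algebraic interior and the relative interior. For the quasi relative interior they assume convexity, obtain one inclusion, and show that it may be strict [12, Theorem 4 and Example 3]. Their optimality condition in this case is accordingly only necessary [12, Theorem 7].

This paper improves the quasi relative interior theorem in three ways.

- Theorem 2 gives an identity at every level, using finite continuous Gerstewitz functionals. It applies to every set in [12, Theorem 4], apart from a degenerate case in which that theorem is already an equality. It also applies to classes of nonconvex free disposal and co-radiant sets.
- Theorem 5 determines, for closed convex sets in Banach spaces, exactly when the original inclusion is an equality.
- Theorems 3 and 4 construct an exact family of lower semicontinuous separating functions for closed sets satisfying our assumption. In a Banach space, if the relative interior is not dense in the set, the least possible size of such a family is the uncountable cardinal $\mathfrak d$. In that case no countable family of continuous functions, of whatever type, can replace it.

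Several tools are borrowed. The envelopes are the classical Pasch–Hausdorff envelopes [13]. Bao and Tammer [14] enlarged a nonsolid cone by a cone generated by a ball in order to derive necessary optimality conditions. Phelps [15] showed that the non-support points of a closed convex set in a Banach space, if there are any, form a dense $G_\delta$ subset. Our lower bound combines the arguments behind the Bishop–Phelps theorem [16] and Hurewicz's theorem [17].

## 1 Preliminaries

Throughout, $Y$ is a real separated locally convex space with dual $Y^*$, $S$ is a nonempty proper subset of $Y$, and $0\ne q\in Y$. We write $\mathbf R_+=[0,\infty)$, $\mathbf R_{++}=(0,\infty)$ and $\mathbf N^+=\{1,2,\dots\}$. Cones contain $0$. The Gerstewitz functional is
$$\varphi(y)=\varphi_{q,S}(y)=\inf\{t\in\mathbf R\mid y\in tq-S\}.$$
By definition, $\{\varphi<\lambda\}=\lambda q-(S+\mathbf R_{++}q)$.

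Let $L=L(S)$ be the closed linear span of $S-S$. The relative interior $\mathrm{ri}S$ is the interior of $S$ in its closed affine hull. For $z\in\mathrm{cl}S$, the contingent cone $T(S,z)$ consists of the vectors $v$ such that, for every $\delta>0$ and every neighborhood $U$ of zero, there are $\tau\in(0,\delta)$ and $u\in U$ with $z+\tau(v+u)\in S$. It is a closed cone contained in $L$, and $T(S,z)=T(\mathrm{cl}S,z)$. Put
$$\mathrm{qri}S=\{z\in S\mid T(S,z)=L\}.$$
Thus $\mathrm{qri}S=S\cap\mathrm{qri}(\mathrm{cl}S)$. For convex $S$ we have $T(S,z)=\mathrm{cl}(\mathrm{cone}(S-z))$, which is a linear subspace exactly when it equals $L$. Hence the definition extends that of [9].

Following [12], $S$ satisfies *Assumption B via quasi relative interior* if it is convex and $\mathrm{cl}S+\mathbf R_{++}q\subset\mathrm{qri}S$. We use the following condition, in which $S$ need not be convex. For a continuous seminorm $p$, let
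$$P_p=\{tq+u\mid t\in\mathbf R,\ u\in Y,\ p(u)<t\}.$$

**Assumption T**

(T1) $\mathrm{cl}S+\mathbf R_{++}q\subset S$.

(T2) If $z\in\mathrm{cl}S$ and $-q\in T(S,z)$, then $T(S,z)=L$.

(T3) $S+P_{p_0}\ne Y$ for some continuous seminorm $p_0$.

**Remark 1** Condition (T1) gives $q\in L$. Together with (T2), it gives $\mathrm{cl}S+\mathbf R_{++}q\subset\mathrm{qri}S$. Condition (T3) holds, with $p_0=|\ell|$, whenever some $\ell\in Y^*$ with $\ell(q)=1$ is bounded below on $S$.

**Lemma 1** If $S$ satisfies Assumption B via quasi relative interior, then one of the following holds:

(i) $S$ satisfies Assumption T;

(ii) $S=\mathrm{cl}S=\mathrm{qri}S=S+\mathbf Rq$, and $\{\varphi<\lambda\}=\lambda q-\mathrm{qri}S$ for all $\lambda$.

**Proof** Condition (T1) is clear. Let $z\in\mathrm{cl}S$ and $-q\in T(S,z)$. The closed convex cone $T(S,z)$ then contains $S-z-q$, so it contains $T(S,z+q)=L$. This proves (T2).

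Suppose that $z-tq\notin\mathrm{cl}S$ for some $z\in\mathrm{cl}S$ and $t>0$. Separation gives $\ell\in Y^*$ with $\ell(z-tq)<\inf_S\ell\le\ell(z)$. Thus $\ell(q)>0$, and (T3) follows from Remark 1.

Otherwise $\mathrm{cl}S+\mathbf Rq=\mathrm{cl}S$. Then $\mathrm{cl}S=\mathrm{cl}S+\mathbf R_{++}q\subset\mathrm{qri}S$, which gives (ii). □

For a continuous seminorm $p$, define the envelope
$$\varphi_p(y)=\inf\{t+p(y-tq+s)\mid t\in\mathbf R,\ s\in S\}.\tag{1}$$

**Lemma 2** (i) If $p\le p'$, then $\varphi_p\le\varphi_{p'}\le\varphi$. Moreover,
$$\varphi_p(y+\lambda q)=\varphi_p(y)+\lambda,\qquad \varphi_p(y)\le\varphi_p(y')+p(y-y').$$
Hence $\varphi_p$ is either identically $-\infty$ or finite and continuous.

(ii) $\{\varphi_p<\lambda\}=\lambda q-(S+P_p)$. Thus $\varphi_p$ is the Gerstewitz functional of $S+P_p$.

(iii) A finite $\varphi_p$ is convex if $S$ is convex, and sublinear if $S$ is a convex cone. It is monotone with respect to every convex cone $K$ satisfying $S+K\subset S$.

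**Proof** Assertions (i) and (iii) follow directly from (1). For (ii), $\varphi_p(y)<\lambda$ means that $p(y-tq+s)<\lambda-t$ for some $t$ and $s$. Since
$$\lambda q-y-s=(\lambda-t)q-(y-tq+s),$$
this is equivalent to $\lambda q-y\in S+P_p$. □

When (T3) holds, we fix a family $\mathcal P$ of continuous seminorms $p\ge p_0$ such that every continuous seminorm is majorized by a member of $\mathcal P$. By Lemma 2, each $\varphi_p$ with $p\in\mathcal P$ is finite and continuous. If $Y$ is metrizable, we take $\mathcal P$ to be an increasing sequence $(p_n)_{n\ge1}$ and write $\varphi_n=\varphi_{p_n}$. In a normed space one may take $p_n=nc\|\cdot\|$ with a large constant $c$.

## 2 Exact separation theorems via quasi relative interior

The result to be improved is the following.

**Theorem 1** [12, Theorem 4] Under Assumption B via quasi relative interior, for every $\lambda\in\mathbf R$,

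(i) $\{\varphi<\lambda\}\subset\lambda q-\mathrm{qri}S$;

(ii) $\{\varphi\le\lambda\}=\lambda q-\mathrm{cl}S$.

**Remark 2** A strict inclusion in (i) cannot be repaired by substituting another single function for $\varphi$. Suppose that $\{\psi<\lambda\}=\lambda q-\mathrm{qri}S$ for all $\lambda$. Taking the union over $\lambda<0$ gives $\mathrm{qri}S=\mathrm{qri}S+\mathbf R_{++}q$, so (i) was already an equality. This leads us to the family (1).

**Lemma 3** Assume (T1) and (T3). Let $z\in Y$ and $b,m\in\mathbf R$, with $z+bq\notin\mathrm{cl}S$. Then there is a continuous seminorm $p'$ such that
$$t+p'(s-z-tq)\ge m\qquad\text{for all }t\le b,\ s\in S.$$

**Proof** Put $c=\varphi_{p_0}(-z)\in\mathbf R$ and $a=\min\{b,2c-m\}$. By (1), $p_0(s-z-tq)\ge c-t$. Hence, for $t\le a$,
$$t+2p_0(s-z-tq)\ge2c-t\ge m.$$
By (T1), the compact segment $\{z+tq\mid a\le t\le b\}$ does not meet $\mathrm{cl}S$. So there is a continuous seminorm $r$ with $r(s-z-tq)\ge1$ for all $t\in[a,b]$ and $s\in S$. Take $p'=2p_0+|m-a|r$. □

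**Theorem 2** If $S$ satisfies Assumption T, then $\varphi=\sup_{p\in\mathcal P}\varphi_p$, and for every $\lambda\in\mathbf R$,

(i) $\{y\in Y\mid\varphi_p(y)<\lambda\ \ \forall p\in\mathcal P\}=\lambda q-\mathrm{qri}(\mathrm{cl}S)$;

(ii) $\{y\in Y\mid\varphi_p(y)\le\lambda\ \ \forall p\in\mathcal P\}=\lambda q-\mathrm{cl}S$.

In particular, whether or not $S$ is closed,
$$\lambda q-\mathrm{qri}S=\{y\in\lambda q-S\mid\varphi_p(y)<\lambda\ \ \forall p\in\mathcal P\}.\tag{2}$$
Conversely, under (T1) and (T3), identity (i) implies (T2).

**Proof** By translation along $q$, it suffices to treat $\lambda=0$. Write $z=-y$, so that
$$\varphi_p(y)=\inf\{t+p(s-z-tq)\mid t\in\mathbf R,\ s\in S\}.$$
Until the last step we use only (T1) and (T3).

We begin with (ii). If $z\in\mathrm{cl}S$, then (T1) gives $\varphi_p(y)\le\varphi(y)\le0$. If $z\notin\mathrm{cl}S$, choose $b>0$ with $z+bq\notin\mathrm{cl}S$. Apply Lemma 3 with $m=b$ and take $p\in\mathcal P$ with $p\ge p'$. Then $t+p(s-z-tq)\ge b$ for $t\le b$, and trivially also for $t>b$. Thus $\varphi(y)\ge\varphi_p(y)\ge b>0$.

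This proves (ii). It also shows that $\varphi$ and $\sup_p\varphi_p$ have the same sublevel sets, so they coincide.

Next we show that, for $z\in\mathrm{cl}S$,
$$\varphi_p(-z)<0\ \ \forall p\in\mathcal P\quad\Longleftrightarrow\quad-q\in T(S,z).\tag{3}$$
Let $-q\in T(S,z)$ and $p\in\mathcal P$. There are $\tau>0$ and $u$ with $p(u)<1$ such that $s=z+\tau(-q+u)\in S$. Taking $t=-\tau$ gives $\varphi_p(-z)\le-\tau+\tau p(u)<0$.

Now let $-q\notin T(S,z)$. There are $\delta>0$ and a continuous seminorm $r$ such that $z+\tau(-q+u)\notin S$ whenever $0<\tau<2\delta$ and $r(u)<1$. Equivalently,
$$t+r(s-z-tq)\ge0\qquad\text{for }-2\delta<t<0,\ s\in S.\tag{4}$$
At $t=-\delta$ this shows that $z-\delta q\notin\mathrm{cl}S$. Apply Lemma 3 with $b=-\delta$ and $m=0$, and choose $p\in\mathcal P$ with $p\ge p'+r$. The quantity $t+p(s-z-tq)$ is nonnegative for $t\le-\delta$ by Lemma 3, for $-\delta<t<0$ by (4), and for $t\ge0$ trivially. Hence $\varphi_p(-z)\ge0$, which proves (3).

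By (ii) and (3), the left side of (i) at $\lambda=0$ equals
$$-\{z\in\mathrm{cl}S\mid-q\in T(S,z)\}.$$
Since $q\in L$, this is $-\mathrm{qri}(\mathrm{cl}S)$ if and only if (T2) holds. Intersecting (i) with $\lambda q-S$ gives (2). □

For convex sets we can identify the points missed by Theorem 1. Formula (6) below is a functional counterpart of the normal cone description of the quasi relative interior in [9]. The symbol $\partial$ denotes the convex subdifferential.

**Corollary 1** Let $S$ satisfy Assumption B via quasi relative interior, with $S+\mathbf Rq\ne S$. Then Theorem 2 applies, and
$$\varphi_p(y)=\max\{\ell(y)+\inf\nolimits_S\ell\mid\ell\in Y^*,\ \ell(q)=1,\ |\ell|\le p\}\qquad(p\in\mathcal P),\tag{5}$$
$$\lambda q-\mathrm{qri}S=\{\varphi<\lambda\}\cup\{y\in\lambda q-S\mid\varphi(y)=\lambda,\ \partial\varphi(y)=\varnothing\}.\tag{6}$$

**Proof** Assumption T follows from Lemma 1. For $\ell$ as in (5), we have $t+p(y-tq+s)\ge\ell(y)+\ell(s)$, which gives "$\ge$".

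The continuous convex function $\varphi_p$ has a subgradient $\ell$ at $y$. Lemma 2(i) gives $|\ell|\le p$ and $\ell(q)=1$. For $s\in S$,
$$0\ge\varphi_p(-s)\ge\varphi_p(y)-\ell(s)-\ell(y).$$
This proves (5).

For (6), by (2) it suffices to show that, when $\varphi(y)=\lambda$, we have $\partial\varphi(y)\ne\varnothing$ exactly if $\varphi_p(y)=\lambda$ for some $p$. If $\varphi_p(y)=\lambda$, any subgradient of the minorant $\varphi_p$ at $y$ belongs to $\partial\varphi(y)$. Conversely, let $\ell\in\partial\varphi(y)$ and $p\ge|\ell|$. Then
$$t+p(y-tq+s)\ge\varphi(tq-s)+\ell(y-tq+s)\ge\varphi(y),$$
so $\varphi_p(y)=\lambda$. □

The next two corollaries do not require the set to be convex, in contrast to [12, Corollaries 6 and 7].

**Corollary 2** Let $K$ be a convex cone and $0\ne q\in\mathrm{qri}K$. Let $E$ be a nonempty closed set with $E+K=E$ and $E-E\subset\mathrm{cl}(K-K)$. If $E$ satisfies (T3), then it satisfies Assumption T, and Theorem 2 holds for $S=E$. Condition (T3) is automatic if $E$ lies in a translate of $K$ and $\mathrm{cl}K$ is not a linear subspace.

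**Proof** Condition (T1) is clear, and $L(E)=\mathrm{cl}(K-K)=T(K,q)$. From $E+K=E$ we obtain $T(E,z)+K\subset T(E,z)$ for $z\in E$. If $-q\in T(E,z)$, it follows that
$$T(E,z)\supset\mathrm{cl}(K-\mathbf R_+q)\supset T(K,q)=L(E).$$
This is (T2).

If $-q\in\mathrm{cl}K$, then $\mathrm{cl}K\supset T(K,q)$, so $\mathrm{cl}K$ is a subspace. Otherwise, separation gives $\ell\in Y^*$ with $\ell\ge0$ on $K$ and $\ell(q)=1$. Remark 1 yields the last assertion. □

Recall that $C$ is co-radiant if $\alpha C\subset C$ for all $\alpha\ge1$. Its kernel $\mathrm{kern}C$ is the convex set of points with respect to which $C$ is star-shaped.

**Corollary 3** Let $C$ be a closed star-shaped co-radiant set and $K=\mathrm{cone}(\mathrm{kern}C)$. Suppose that $C\subset K$, that $\mathrm{cl}K$ is not a linear subspace, and that $0\ne q\in\mathrm{qri}K$. Then Theorem 2 holds for $S=\varepsilon C$, for every $\varepsilon>0$.

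**Proof** For $c\in C$, $k\in\mathrm{kern}C$ and $\alpha\ge0$, we have $c+\alpha k=(1+\alpha)\frac{c+\alpha k}{1+\alpha}\in C$. Hence $\varepsilon C+K=\varepsilon C\subset K$, and Corollary 2 applies. □

For closed convex sets, a single level can be treated without Assumption B.

**Corollary 4** Let $Y$ be metrizable and let $C\subset Y$ be closed and convex, with $\mathrm{qri}C\ne\varnothing$. There is an increasing sequence of finite continuous convex functions $\gamma_n$ such that
$$\mathrm{qri}C=\bigcap_n\{\gamma_n<0\},\qquad C=\bigcap_n\{\gamma_n\le0\}.$$

**Proof** The cone $K=\mathrm{cl}(\mathrm{cone}(C\times\{1\}))$ is not a subspace, and $(z,1)\in K$ exactly when $z\in C$. For $z\in C$, the linear homeomorphism $(w,t)\mapsto(w-tz,t)$ maps $T(K,(z,1))$ onto $T(C,z)\times\mathbf R$. Thus $(z,1)\in\mathrm{qri}K$ exactly when $z\in\mathrm{qri}C$. Apply Corollary 2 with $E=K$ and $q=(a,1)$, where $a\in\mathrm{qri}C$, and put $\gamma_n(z)=\varphi_n(-z,-1)$. □

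**Example 1** In $l^2$, the set $E=\{z\in l^2_+\mid\|z\|\ge1\}$ is closed and nonconvex, and $\mathrm{ri}E=\varnothing$. Corollary 2 applies with $K=l^2_+$ and any $q$ whose coordinates are all positive. It gives an exact description of
$$\mathrm{qri}E=\{z\in l^2\mid\|z\|>1,\ z_i>0\ \ \forall i\}.$$

## 3 Separation theorems via weighted functionals

We now combine the envelopes into functions which separate $-\mathrm{qri}S$ from an arbitrary set. A *weight* is a map $g:\mathcal P\to\mathbf N^+$. Define
$$\Psi_g(y)=\sup_{p\in\mathcal P}g(p)\varphi_p(y)\in\mathbf R\cup\{+\infty\}.$$
This function is lower semicontinuous and inherits the properties in Lemma 2(iii). By Theorem 2, the constant weight $1$ gives $\varphi$. In the metrizable case we regard $g$ as a sequence.

**Theorem 3** Let $S$ be closed and satisfy Assumption T.

(i) For every weight $g$, we have $\{\Psi_g\le0\}=-S$ and $\{\varphi<0\}\subset\{\Psi_g<0\}$. Moreover,
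$$-\mathrm{qri}S=\bigcup_g\{\Psi_g<0\}.\tag{7}$$
Thus a set $A\subset Y$ misses $-\mathrm{qri}S$ if and only if every $\Psi_g$ is nonnegative on $A$.

(ii) If $Y$ is metrizable and $A\subset Y$ is $\sigma$-compact, the following are equivalent:

- (a) $A\cap(-\mathrm{qri}S)=A\cap\{\Psi_g<0\}$ for a single weight $g$;
- (b) $A\cap(-\mathrm{qri}S)=\{y\in A\mid\psi(y)<0\}$ for some lower semicontinuous function $\psi$ on $A$;
- (c) $A\cap(-\mathrm{qri}S)$ is $\sigma$-compact.

(iii) If $Y$ is metrizable and $\mu$ is a finite Radon measure on $Y$, then for some weight $g$ the sets $\{\Psi_g<0\}$ and $-\mathrm{qri}S$ differ by a $\mu$-null set.

**Proof** (i) Theorem 2 gives $\{\Psi_g\le0\}=-S$ and "$\supset$" in (7). If $\varphi(y)<0$, then $\Psi_g(y)\le\varphi(y)<0$. If $y\in-\mathrm{qri}S$, every $\varphi_p(y)$ is negative, and
$$g(p)\ge1/|\varphi_p(y)|\ \ \forall p\in\mathcal P\quad\Longrightarrow\quad\Psi_g(y)\le-1.\tag{8}$$
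This proves (7).

(ii) Clearly (a) implies (b). The set in (b) is the union of the relatively closed sets $\{\psi\le-1/k\}$, so (b) implies (c).

Assume (c), and write $A\cap(-\mathrm{qri}S)$ as the union of an increasing sequence of compact sets $C_n$. Since $\varphi_n$ is continuous and negative on $C_n$, we can choose $g(n)$ with $g(n)\varphi_n\le-1$ on $C_n$. For $y\in C_k$, the terms $g(n)\varphi_n(y)$ with $n\ge k$ are at most $-1$, and the finitely many others are negative. Hence $\Psi_g(y)<0$. Together with (7), this proves (a).

(iii) By Theorem 2, $-\mathrm{qri}S$ is a $G_\delta$ set. It therefore contains a $\sigma$-compact set of the same measure. Apply (ii) to that set. □

Changing the weight can achieve more than changing the direction countably many times.

**Example 2** Let $Y=L^2[0,1]$ and $S=L^2_+$, whose quasi relative interior consists of the almost everywhere positive functions [9]. The functions $z_r(t)=|t-r|$, $r\in[0,1]$, form a compact subset of $\mathrm{qri}S$.

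For a direction $k\in\mathrm{qri}S$, the inequality $\varphi_{k,S}(-z_r)<0$ means that $z_r\ge\varepsilon k$ almost everywhere for some $\varepsilon>0$. This is impossible if $r$ is a Lebesgue point of $k$ with $k(r)>0$. Hence countably many such directions detect $z_r$ only for a null set of parameters $r$.

Now take $q=1$ and $p_n=n\|\cdot\|$. By (5),
$$\varphi_n(y)=\max\Big\{\int_0^1\ell y\ \Big|\ \ell\ge0,\ \int_0^1\ell=1,\ \|\ell\|\le n\Big\}.$$
These particular functions are known as higher moment risk measures [18]. For such $\ell$ and $h=1/(8n^2)$, the Cauchy–Schwarz inequality gives
$$\int_0^1\ell z_r\ge h\Big(1-\int_{|t-r|<h}\ell\Big)\ge h\big(1-n\sqrt{2h}\big)=\frac1{16n^2}.$$
Thus the single weight $g(n)=n^2$ gives $\Psi_g(-z_r)\le-1/16$ for every $r$.

## 4 Sharpness of the separation theorems

Call $\psi:Y\to[-\infty,+\infty]$ a *test* if $\{\psi<0\}$ is an $F_\sigma$ set. Every lower semicontinuous function is a test. So is the Gerstewitz functional of any closed set $C$ in any direction $k$, since
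$$\{\varphi_{k,C}<0\}=\bigcup_{m\in\mathbf N^+}\big([-m,-1/m]k-C\big).$$
Let $\kappa(S)$ be the least cardinality of a family $\mathcal F$ of tests such that
$$-\mathrm{qri}S=\bigcup_{\psi\in\mathcal F}\{\psi<0\}.\tag{9}$$

A family $H$ of sequences of positive integers is *dominating* if every such sequence is bounded termwise by a member of $H$. The least size of such a family is the dominating number $\mathfrak d$. It satisfies $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ [19].

The next lemma is a form of Hurewicz's theorem [17, Section 21]. We include a proof because separability is not assumed.

**Lemma 4** Let $Q$ be a $G_\delta$ subset of a complete metric space $(M,d)$. If $Q$ is not $F_\sigma$, then it is not the union of fewer than $\mathfrak d$ sets of type $F_\sigma$.

**Proof** Let $W$ be the union of all open sets $V$ for which $Q\cap V$ is $F_\sigma$. By paracompactness, this cover of $W$ has an open refinement $(V_j)$ which is locally finite in $W$. Write $Q\cap V_j=\bigcup_{k\ge1}F_{jk}$ with $F_{jk}$ closed. For each $k$, the set $\bigcup_jF_{jk}$ is closed in $W$. Hence $Q\cap W$ is $F_\sigma$ in $M$.

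It follows that $Z=\mathrm{cl}(Q\setminus W)$ is nonempty. It misses $W$, and $Q\cap Z$ is dense in $Z$. The set $Z\setminus Q$ is also dense in $Z$. Otherwise some open $V$ satisfies $\varnothing\ne V\cap Z\subset Q$. Then $Q\cap V=(Q\cap W\cap V)\cup(Z\cap V)$ is $F_\sigma$, so $V\subset W$, a contradiction.

Write $Q\cap Z=\bigcap_{n\ge1}O_n$, with $O_n$ open and dense in $Z$. For every finite sequence $\sigma$ of positive integers, choose recursively a closed ball $B_\sigma$ of $Z$, with center $z_\sigma\in Z\setminus Q$ and radius in $(0,2^{-|\sigma|}]$, such that
$$B_{\sigma k}\subset B_\sigma\cap O_{|\sigma|+1}\cap\{z\mid d(z,z_\sigma)<1/k\}\qquad(k\in\mathbf N^+).$$
Here $|\sigma|$ is the length of $\sigma$, and $\sigma k$ is $\sigma$ followed by $k$. The choice is possible by the density of $O_{|\sigma|+1}$ and of $Z\setminus Q$. For an infinite sequence $a$, the balls indexed by its initial segments meet in one point $\pi(a)$, and $\pi(a)\in Q$.

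Let $F\subset Q$ be closed in $M$. Since $z_\sigma\notin F$, there is $m(\sigma)\in\mathbf N^+$ such that $B_{\sigma k}\cap F=\varnothing$ for $k>m(\sigma)$. Define recursively
$$h_F(n)=\max\{m(\sigma)\mid|\sigma|=n-1,\ \sigma(j)\le h_F(j)\text{ for }j<n\}.$$
By induction on $n$, $\pi(a)\in F$ implies $a(n)\le h_F(n)$ for all $n$.

Thus, if $Q$ is the union of closed sets $F_i$, the sequences $h_{F_i}$ form a dominating family, so there are at least $\mathfrak d$ of them. Since $\mathfrak d$ is uncountable, the same bound holds for $F_\sigma$ sets. □

The second lemma is a nonconvex version of the Bishop–Phelps density argument [16].

**Lemma 5** Let $S$ be closed in a Banach space. Every point of $S\setminus\mathrm{ri}S$ lies in the closure of $S\setminus\mathrm{qri}S$.

**Proof** Let $z\in S\setminus\mathrm{ri}S$ and $\rho>0$. Choose $w\in(z+L)\setminus S$ with $\|w-z\|<\rho$. Ekeland's variational principle [20], applied to $\|\cdot-w\|$ on $S$, gives $e\in S$ such that
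$$\|e-w\|+\tfrac12\|e-z\|\le\|z-w\|,\qquad\|s-w\|+\tfrac12\|s-e\|\ge\|e-w\|\quad(s\in S).$$
In particular, $\|e-z\|<2\rho$.

Put $v=w-e\in L\setminus\{0\}$. If $v\in T(S,e)$, there is $s=e+\tau(v+u)\in S$ with $0<\tau<1$ and $\|u\|<\|v\|/3$. Then
$$\|s-w\|+\tfrac12\|s-e\|\le\|v\|-\tfrac\tau2\|v\|+\tfrac{3\tau}2\|u\|<\|v\|,$$
a contradiction. Hence $e\notin\mathrm{qri}S$. □

**Theorem 4** Let $Y$ be a Fréchet space, and let $S$ be closed and satisfy Assumption T.

(i) If $\mathrm{qri}S$ is $F_\sigma$, then $\kappa(S)=1$. Otherwise $\kappa(S)=\mathfrak d$. For every dominating family $H$, the family $\{\Psi_g\mid g\in H\}$ satisfies (9).

(ii) Suppose that $Y$ is a Banach space and $G=S\setminus\mathrm{cl}(\mathrm{ri}S)$ is nonempty. Then $\kappa(S)=\mathfrak d$. Moreover, for every test $\psi$ with $\{\psi<0\}\subset-\mathrm{qri}S$, the set
$$\{z\in G\cap\mathrm{qri}S\mid\psi(-z)\ge0\}$$
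is residual in $G$.

**Proof** (i) The last assertion follows from (7) and (8), and gives $\kappa(S)\le\mathfrak d$. If $\mathrm{qri}S$ is $F_\sigma$, the function equal to $-1$ on $-\mathrm{qri}S$ and to $0$ elsewhere is a test. Otherwise Lemma 4 applies, because $\mathrm{qri}S$ is $G_\delta$ by Theorem 2.

(ii) The $G_\delta$ set $\mathrm{qri}S$ contains $S+\mathbf R_{++}q$, so it is dense in $S$. Since $G$ is open in $S$, it is a Baire space in which $G\cap\mathrm{qri}S$ is residual.

By Lemma 5, $G\setminus\mathrm{qri}S$ is dense in $G$. Hence every closed subset of $Y$ contained in $\mathrm{qri}S$ meets $G$ in a nowhere dense subset of $G$. Every $F_\sigma$ set contained in $\mathrm{qri}S$ therefore meets $G$ in a meager subset of $G$. This proves the assertion about $\psi$. It also shows that $\mathrm{qri}S$ is not $F_\sigma$, so $\kappa(S)=\mathfrak d$ by (i). □

**Theorem 5** Let $Y$ be a Banach space, and let $S$ be closed and satisfy Assumption B via quasi relative interior. The following are equivalent:

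(a) $\{\varphi<\lambda\}=\lambda q-\mathrm{qri}S$ for some, equivalently every, $\lambda\in\mathbf R$;

(b) $\kappa(S)<\mathfrak d$;

(c) $\mathrm{ri}S\ne\varnothing$.

If they fail, then $\kappa(S)=\mathfrak d$, and $\{z\in\mathrm{qri}S\mid\varphi(-z)=0\}$ is residual in $S$.

**Proof** In case (ii) of Lemma 1 we have $S=\mathrm{qri}S$. Lemma 5 then gives $S=\mathrm{ri}S$, and all three statements hold. We may therefore suppose that Assumption T holds.

Since $\varphi$ is a test, (a) implies (b). If $\mathrm{ri}S=\varnothing$, Theorem 4(ii) applies with $G=S$. This shows that (b) implies (c) and, with $\psi=\varphi$, proves the last assertion.

Assume (c), and let $z\in S\setminus\mathrm{ri}S$. Separation in $L$ gives a nonzero continuous linear functional on $L$ which is nonnegative on $S-z$, and hence on $T(S,z)$. Thus $z\notin\mathrm{qri}S$. Since $q\in L$, we obtain $\mathrm{qri}S\subset\mathrm{ri}S\subset S+\mathbf R_{++}q$. Together with Theorem 1(i), this gives (a). □

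**Remark 3** The implication (a)$\Rightarrow$(c) fails in some incomplete normed spaces and in every non-normable Fréchet space, as the next example shows. Part (ii) uses a set without support points; such sets in $\mathbf R^{\mathbf N^+}$ go back to Klee [21].

**Example 3** (i) Give $Y=\mathbf R\times c_{00}$ the Euclidean norm. Let $S=\{(t,x)\mid t\ge\|x\|_1\}$ and $q=(1,0)$. This is a closed convex cone with $L=Y$ and empty interior. Points with $t>\|x\|_1$ are algebraic interior points. A point with $t=\|x\|_1$ is supported by the continuous functional $(t',x')\mapsto t'-\sum_i\mathrm{sgn}(x_i)x'_i$. Hence $\mathrm{qri}S=S+\mathbf R_{++}q$.

(ii) In $\omega=\mathbf R^{\mathbf N^+}$, define $d_1(x)=x_1$ and $d_{n+1}(x)=x_{n+1}-1/d_n(x)$ as long as the preceding values are positive. Let $C$ be the set on which all $d_n$ are positive. By induction each $d_n$ is concave, and the projection of $C$ onto the first $n$ coordinates is the open convex set $\{d_1>0,\dots,d_n>0\}$.

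The set $C$ is closed. Indeed, along a convergent sequence in $C$, the inequality $d_n(x)>1/x_{n+1}>0$ keeps each $d_n$ bounded away from zero.

Continuous linear functionals on $\omega$ depend on finitely many coordinates. Since the projections of $C$ are open, no nonzero functional attains its minimum on $C$. Therefore $T(C,x)=\omega$ for all $x\in C$. The set $S_0=\mathbf R_+\times C$ has empty interior, since all coordinates are nonnegative on it, and
$$\mathrm{qri}S_0=\mathbf R_{++}\times C=S_0+\mathbf R_{++}(1,0).$$

By Eidelheit's theorem [22, Chapter 26], every non-normable Fréchet space $Y$ admits a continuous linear surjection $J$ onto $\mathbf R\times\omega$. Since $J$ is open, taking preimages commutes with taking closures. So $S=J^{-1}(S_0)$ satisfies $T(S,z)=J^{-1}(T(S_0,Jz))$. For any $q$ with $Jq=(1,0)$, we obtain $\mathrm{qri}S=S+\mathbf R_{++}q$, while $\mathrm{ri}S=\varnothing$.

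## 5 Applications in vector optimization

Let $D$ be a nonempty set and $f:D\to Y$ an arbitrary map. We study the problem
$$(\mathrm{VOP})\qquad\min f(x),\quad x\in D.$$
As in [12], a point $\bar x\in D$ is *weakly efficient*, written $\bar x\in\mathrm{WAE}(f,D,\mathrm{qri}S)$, if $f(D)\cap(f(\bar x)-\mathrm{qri}S)=\varnothing$.

**Theorem 6** Let $S$ be closed and satisfy Assumption T. For $\bar x\in D$, the following are equivalent:

(a) $\bar x\in\mathrm{WAE}(f,D,\mathrm{qri}S)$;

(b) for every $x\in D$ there is $p\in\mathcal P$ with $\varphi_p(f(x)-f(\bar x))\ge0$;

(c) $\Psi_g(f(x)-f(\bar x))\ge0$ for every $x\in D$ and every weight $g$.

If $S$ is convex, they are also equivalent to

(d) $\varphi(f(x)-f(\bar x))\ge0$ for every $x\in D$, and $\partial\varphi(f(x)-f(\bar x))\ne\varnothing$ whenever equality holds.

**Proof** Apply Theorem 2(i), (7) and (6), respectively, to the points $f(x)-f(\bar x)$. Corollary 1 is available in the convex case by Remark 1 and because $\varphi\ge\varphi_{p_0}>-\infty$ excludes $S+\mathbf Rq=S$. □

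**Remark 4** If $0\in S\setminus\mathrm{qri}S$, then $\Psi_g(0)=0$. Condition (c) then says that $\bar x$ minimizes every function $x\mapsto\Psi_g(f(x)-f(\bar x))$. If $Y$ is metrizable and $(f(D)-f(D))\cap(-\mathrm{qri}S)$ is $\sigma$-compact, Theorem 3 gives one weight which suffices for all $\bar x$.

Call a family $\mathcal F$ of tests *complete* if, for every problem (VOP) and every $\bar x\in D$, weak efficiency of $\bar x$ is equivalent to
$$\psi(f(x)-f(\bar x))\ge0\qquad\text{for all }x\in D,\ \psi\in\mathcal F.$$

**Theorem 7** Let $0\notin\mathrm{qri}S$. A family of tests is complete if and only if it satisfies (9). In particular, suppose that $Y$ is a Banach space, $S$ is closed and satisfies Assumption T, and $\mathrm{ri}S$ is not dense in $S$. Then the least size of a complete family is $\mathfrak d$, and it is attained by weighted functionals $\Psi_g$.

**Proof** Identity (9) clearly implies completeness. Conversely, let $\mathcal F$ be complete. A one-point problem gives $\psi(0)\ge0$ for all $\psi\in\mathcal F$. A problem with $f(D)=\{0,y\}$ and $f(\bar x)=0$ then shows that $y\in-\mathrm{qri}S$ exactly when $\psi(y)<0$ for some $\psi\in\mathcal F$. This is (9). The rest follows from Theorem 4. □

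Finally, we decide when the necessary condition in [12, Theorem 7] is sufficient.

**Corollary 5** Let $Y$ be a Banach space, and let $S$ be closed and satisfy Assumption B via quasi relative interior. Suppose that $q\in S$ and $0\notin\mathrm{qri}S$, and put $\varepsilon=\inf\{t\in\mathbf R_+\mid tq\in S\}$. Then the equivalence
$$\bar x\in\mathrm{WAE}(f,D,\mathrm{qri}S)\iff\varphi(f(x)-f(\bar x))\ge\varphi(0)-\varepsilon\quad\forall x\in D$$
holds for every problem (VOP) and every $\bar x\in D$ if and only if $\mathrm{ri}S\ne\varnothing$.

**Proof** If $tq\in S$ for some $t<0$, then $0\in S+\mathbf R_{++}q\subset\mathrm{qri}S$, which is excluded. Hence $\varphi(0)=\varepsilon\in[0,1]$. The displayed equivalence thus says that the family $\{\varphi\}$ is complete. The conclusion follows from Theorems 7 and 5. □
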